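# One Sparse Sketch Is Near-Optimal for Every Statistic of the Frequency Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of distinct elements, the frequency moments, the entropy and all symmetric norms depend only on the *profile* of a vector, that is, on the multiset of absolute values of its nonzero entries. We show that one linear sketch is optimal, up to polylogarithmic factors, for every problem of this kind. For each $S$ we give a random matrix with $S\cdot\mathrm{polylog}\,N$ rows, $N$ columns, and entries in $\{0,\pm1\}$. If any linear sketch of $S$ bits solves a profile problem on $n$-sparse vectors, where $N\gg n^2$, then this matrix solves the same problem with the same accuracy. No additivity, monotonicity or continuity is assumed. Earlier universal sketches cover classes of functions whose complexity had first been characterized. We instead simulate the competing sketch in total variation distance. The main tool is an extraction lemma for random walks on finite abelian groups, which lets the decoder trade its own measurement noise for noise already present in the simulated sketch.

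## 1 Introduction

In the turnstile streaming model, a vector $x\in\mathbb Z^N$ receives increments and decrements, and an algorithm must estimate a statistic of $x$ in small space. The standard method is to maintain a linear sketch $\mathbf Ax$. For sufficiently long oblivious streams this is essentially without loss of generality [LNW14, AHLW16]. Since [AMS99], many sketches have been designed, most of them for one statistic at a time. A system that does not know in advance which statistic will be requested needs one sketch that serves them all.

**Universal sketches.** The subsampling method of Indyk and Woodruff [IW05] gives such sketches for several classes. They include sums $\sum_j g(|x_j|)$ for increasing $g$ [BO10], for decreasing $g$ [BC15], and for all tractable $g$ outside a family of "nearly periodic" functions [BCWY16]. The closest result to ours is due to Błasiok, Braverman, Chestnut, Krauthgamer and Yang [BBC+17]. Their sketch, of size $S\cdot\mathrm{poly}(\log N/\varepsilon)$, approximates every symmetric norm of space complexity at most $S$.

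Each of these results identifies a parameter that governs the complexity of the class, and then proves matching upper and lower bounds. Fourier-analytic sketches reach further functions [Wan24, PW24], and Wang [Wan24] conjectured that one of them handles every tractable sum.

**The structure of integer sketches.** Gribelyuk, Lin, Woodruff, Yu and Zhou [GLW+24] had to analyze an arbitrary integer sketch in order to attack it with adaptive queries. They called a column significant if it dominates the fractional part of some vector in the row span, and showed that only few columns are significant. They then showed that the remaining columns cannot distinguish certain product distributions with matching moments. Their attack has since been made optimal [CNS+26], and nonlinear algorithms are now known to evade it [GLW+26].

That analysis suggests that a small sketch has only a few ways of learning about its input, whatever it was designed for. This raises the following question.

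> *Is there one linear sketch that matches, up to polylogarithmic factors, the best linear sketch for every statistic of the profile?*

We show that there is, when the universe is large compared with the support of the input.

### 1.1 Our Results

**Definition 1.1 (Profile problem).** The inputs are vectors $x\in\mathbb Z^N$ with $\|x\|_0\le n$ and $\|x\|_\infty\le N$. A *profile problem* assigns to each input a set of valid answers that depends only on the multiset $\{|x_j|:x_j\ne0\}$. A promise is modeled by declaring every answer valid outside it.

**Definition 1.2 (Linear sketch).** An *$S$-bit linear sketch* is a distribution over triples $(G,\mathbf A,f)$. Here $G$ is an abelian group with at most $2^S$ elements, $\mathbf A:\mathbb Z^N\to G$ is a homomorphism, and $f$ is an arbitrary estimator. Its answer is $f(\mathbf Ax)$.

An integer matrix with $r$ rows and polynomially bounded entries is a special case with $S=O(r\log N)$, by reduction modulo a large prime. We write $\tilde O$ to hide powers of $\log N$.

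**Theorem 1.3 (Universality).** *For every $N$, $S\ge1$ and $\delta\in(0,1)$ there is a random matrix $\mathbf M$ with $\tilde O(S/\delta^4)$ rows, entries in $\{0,\pm1\}$, and $\tilde O(1)$ nonzero entries per column in expectation, with the following property. Let $n^2\le\delta N$. If some $S$-bit linear sketch solves a profile problem with error probability $\varepsilon$, then the problem can be solved from $(\mathbf M,\mathbf Mx)$ with error probability $\varepsilon+2\delta$.*

The matrix does not depend on the problem, and the set of valid answers is unchanged. The theorem therefore covers exact problems and nearly periodic functions. Because the overhead is polylogarithmic, it also preserves the exponents of polynomial space bounds, in both the support size and the accuracy. It further shows that no profile problem has a polynomial trade-off between sketch size and the number of counters changed by an update.

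**Corollary 1.4.** *Let $n^2\le N/20$. Suppose each of $k\ge 2$ real-valued profile statistics has an $S$-bit linear sketch that estimates it to a prescribed accuracy with probability $2/3$. Then one sketch of $\tilde O(S\log k)$ bits estimates all of them simultaneously, to the same accuracies, with probability $2/3$.*

Both statements follow from a simulation theorem.

**Theorem 1.5 (Informal version of Theorem 4.1).** *Let $\mu$ be any symmetric distribution on an abelian group with at most $2^S$ elements. From $(\mathbf M,\mathbf Mx)$ one can sample, within total variation distance $\delta$, the sum $\sum_jx_ju_j$ with independent $u_j\sim\mu$.*

As in [GLW+24], the decoder has free access to the matrix and is computationally unrestricted. The guarantee is for inputs chosen independently of $\mathbf M$. We do not treat problems that depend on the signs of the entries, or competing sketches that work only for $N\approx n$. We make no attempt to optimize logarithmic factors.

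### 1.2 Technical Overview

Move the nonzero entries of $x$ to random positions and give them random signs. This preserves the profile. It also turns $\mathbf Ax$ into $Z=\sum_jx_ju_j$, where the $u_j$ are nearly independent random signed columns of $\mathbf A$. So it suffices to sample $Z$.

**Matrix pre-processing.** We split the column distribution into $O(\log N)$ classes. In each class, a walk of $\tilde O(S)$ steps hides the difference of any two columns. This is an entropic form of the pre-processing in [GLW+24]. We simulate each class separately.

**Heavy and light coordinates.** We also apply the significance notion of [GLW+24] to the *input*. An entry is heavy if, at some frequency $\theta$, it carries a noticeable share of $\sum_j|e^{i\theta x_j}-1|^2$. There are $\tilde O(S)$ heavy entries, and the sketch locates them.

The light entries can be replaced by two copies of a random half of them, together with one extra entry that corrects parity. We then recurse, in the manner of [IW05, BO13].

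**The noise barrier.** The sketch measures a heavy entry only up to noise from the light entries. With $\tilde O(S)$ rows, this noise is smaller than the corresponding noise in $Z$ by only a polylogarithmic factor. The excess can be detected across $S$ heavy entries. It must therefore be cancelled, by leaving a matching amount of noise out of the light part of $Z$.

**Extracting noise.** We show that the light part has, as a convolution factor, a product of binomial distributions in all the directions that we need. A distribution that is nearly invariant under a shift $g$ usually yields a fair coin in direction $g$. Taking that coin costs at most two bits of entropy.

If the distribution is far from invariant, then adding a few more light entries raises its entropy by much more than two bits. Entropy is bounded, so most attempts succeed. A sequence of such reservoirs, each handling the failures of the previous one, makes failure negligible.

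## 2 Preliminaries

Let $\Lambda=\lceil\log_2N\rceil$, and assume that $N$ exceeds a large absolute constant. A quantity is *negligible* if it is $2^{-\Omega(\Lambda^3)}$. An event holds *with very high probability* (w.v.h.p.) if its complement has negligible probability. All lists of integers below have length and entries bounded by fixed powers of $N$.

### 2.1 Measures and Entropy

Fix an abelian group $G$ with $|G|\le2^S$. Products of signed measures on $G$ are convolutions, and $\|\cdot\|$ is the $\ell_1$ norm. Let $T_g$ be the point mass at $g$, and put $1=T_0$ and $\beta_g=(1+T_g)/2$. For a probability measure $p$, with entropy $H(p)$ in bits, define
$$d_p(g)=\big\|\sqrt p-\sqrt{T_gp}\big\|_2,\qquad \Delta_p(g)=H(p\beta_g)-H(p)\in[0,1].$$

Entropy increments of this kind go back to [KV83]. The third item below is the Bernoulli decomposition behind Mineka's coupling [Min73].

**Lemma 2.1.**

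1. *There is a distribution on the characters $\chi$ of $G$, depending only on $p$, such that $d_p(g)^2=\mathbb E_\chi|\chi(g)-1|^2$. In particular $d_p$ is subadditive.*
2. *We have $\frac12d_p(g)^2\le\Delta_p(g)\le d_p(g)^2$. Neither quantity increases when $p$ is convolved with a probability measure. Moreover, $d_p(g)^2$ is convex in $p$ and does not increase when a homomorphism is applied to $p$ and $g$.*
3. *Let $\gamma=\gamma(p,g)=\frac12\|p-T_gp\|$. Then $\gamma\le d_p(g)$, and there are probability measures $p',p''$ with*
$$p=(1-\gamma)\beta_gp'+\gamma p'',\qquad(1-\gamma)H(p')+\gamma H(p'')\ge H(p)-2.$$

*Proof.* The first item is Parseval's identity.

For the second, $\Delta_p(g)$ is the Jensen–Shannon divergence between $p$ and $T_gp$. Its two bounds follow pointwise from $4t(1-t)\le h(t)\le2\sqrt{t(1-t)}$, where $h$ is binary entropy. The other claims are data processing and joint convexity.

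For the third, $\gamma\le d_p(g)$ follows from Cauchy–Schwarz. Put $(1-\gamma)p'(a)=\min\{p(a),p(a+g)\}$. Then $(1-\gamma)\beta_gp'\le p$ pointwise, which defines $p''$. The choice of mixture component and the coin $\beta_g$ each contribute at most one bit to $H(p)$. ∎

### 2.2 Energy and Leverage

For an integer $y$ and a list of integers $z$, define
$$a_\theta(y)=|e^{i\theta y}-1|^2,\qquad\psi_z(\theta)=\sum_ja_\theta(z_j),\qquad\lambda_z(y)=\sup_\theta\frac{a_\theta(y)}{\psi_z(\theta)},$$
where $0/0=0$. We call $\psi_z$ the *energy* of $z$ and $\lambda_z(y)$ the *leverage* of $y$.

Both $\sqrt{a_\theta}$ and $\sqrt{\lambda_z}$ are subadditive. A nonzero $y$ has leverage at least the reciprocal of the length of $z$. If $\alpha\in(-\pi,\pi]$ is the angle $\theta y$ modulo $2\pi$, then $4\alpha^2/\pi^2\le a_\theta(y)\le\alpha^2$.

Consider a linear inequality among the numbers $a_\theta(y)$ that holds for all $\theta$. By Lemma 2.1(1), the same inequality holds among the numbers $d_p(yv)^2$, for every $p$ and every $v\in G$. We call this *transfer*.

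**Lemma 2.2 (Frequency net).** *For each constant $C$ there is a set $\Theta$ of $N^{O(1)}$ frequencies with the following property. Suppose $\sum_yc_ya_\theta(y)\le\sum_yc'_ya_\theta(y)$ on $\Theta$, where $|y|\le N^C$ and all nonzero coefficients lie in $[N^{-C},N^C]$. Then the inequality holds for all $\theta$ after its right side is multiplied by $5$.*

*Proof.* Consider the trigonometric polynomials $a_\theta(y)-2^ka_\theta(y')$ with $|k|\le C'\Lambda$, for a large constant $C'$. They have $N^{O(1)}$ joint sign patterns. Let $\Theta$ contain one frequency for each pattern.

Take any $\theta$ and its representative. The same $y^*$ maximizes $a(y)$ at both frequencies, among the $y$ occurring in the inequality. If the maximum is zero there is nothing to prove. Otherwise normalize $a(y^*)=1$ at both frequencies.

Corresponding values now agree within a factor $2$ and an additive $2^{-C'\Lambda}$. So at $\theta$ we have $\mathrm{LHS}\le4\,\mathrm{RHS}+N^{-C}/6$. Since also $\mathrm{LHS}+\mathrm{RHS}\ge N^{-C}$, the claim follows. ∎

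We apply concentration bounds on $\Theta$ and then extend them by this lemma. For example, Hoeffding's inequality for the angles shows that, for independent random signs, w.v.h.p.
$$\lambda_z\Big(\sum_i\pm y_i\Big)=O(\Lambda^3)\sum_i\lambda_z(y_i).\tag{1}$$

The next lemma adapts the information argument of [GLW+24, Section 3]. We state it in the form familiar from online leverage scores [CMP20].

**Lemma 2.3.** *For every list $z$ we have $\sum_j\lambda_{(z_j,z_{j+1},\dots)}(z_j)=O(\Lambda^2)$. In particular $\sum_j\lambda_z(z_j)=O(\Lambda^2)$.*

*Proof.* Let $J$ be the set of indices whose term exceeds $1/s$. Summing over dyadic $s$, it suffices to show $|J|=O(s\Lambda)$.

For $j\in J$ choose a witnessing frequency $\theta_j$, and let $\alpha_{jk}$ be the angle $\theta_jz_k$. Then $\sum_{k>j}\alpha_{jk}^2\le3s\alpha_{jj}^2$. Keep each index with probability $1/(600s)$ and apply Markov's inequality. This gives a set $J'\subseteq J$ of size at least $|J|/(1200s)$ such that
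$$\sum_{k\in J',\,k>j}\alpha_{jk}^2\le\alpha_{jj}^2/100\qquad\text{for all }j\in J'.$$

Let $Y=\sum_{k\in J'}\epsilon_kz_k$ with uniform bits $\epsilon_k$. Given the earlier bits, the angle $\theta_jY$ determines $\epsilon_j$ with probability at least $0.99$, by Chebyshev's inequality. The chain rule gives $|J'|/2\le H(Y)=O(\Lambda)$. ∎

**Lemma 2.4.** *If $a_\theta(y)>0$, then $\sum_j\min\{1,a_\theta(z_j)/a_\theta(y)\}\ge1/(5\lambda_z(y))$.*

*Proof.* Let $\alpha$ be the absolute angle of $\theta y$, and let $k=\lfloor\pi/\alpha\rfloor$. Then $a_{k\theta}(y)\ge2$, so $\psi_z(k\theta)\ge2/\lambda_z(y)$. On the other hand,
$$a_{k\theta}(z_j)\le\min\{4,k^2a_\theta(z_j)\}\le\pi^2\min\{1,a_\theta(z_j)/a_\theta(y)\}.\qquad∎$$

## 3 Pre-processing the Sketching Matrix

A distribution $\mu$ on $G$ is *symmetric* if $\mu(u)=\mu(-u)$. Let $\sigma=CS\Lambda^3$ for a large absolute constant $C$.

Call a symmetric $\mu$ *smooth* if the following holds for every $v$ in the support of $\mu^2$ and every $k\ge\sigma$. For independent $v_1,\dots,v_k\sim\mu^2$, w.v.h.p.
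$$d_{\beta_{v_1}\cdots\beta_{v_k}}(v)^2\le\sigma/k.$$

**Lemma 3.1.** *Every symmetric $\mu$ equals $(\mu'+\mu'')/2$ for a smooth $\mu'$ and a symmetric $\mu''$.*

*Proof.* Put $\sigma_0=3200S$. For a symmetric set $V\subseteq G$, take a Poisson process on $V\times V$ with intensity $\sigma_0\mu(u)\mu(u')$. Let $p_V$ be the product of $\beta_{u+u'}$ over its points.

Start with $V=\operatorname{supp}\mu$. While $\mu(V)\ge1/2$ and some $u\in V$ satisfies
$$\mathbb E_{u'\sim\mu(\cdot\mid V)}\,\mathbb E\,d_{p_V}(u+u')^2>1/100,$$
remove $u$ and $-u$ from $V$.

By Lemma 2.1(2), deleting a set of points lowers the entropy by at least the sum of their increments given all other points. By Mecke's formula for Poisson processes, a removal therefore lowers $\mathbb EH(p_V)$ by at least
$$\sigma_0\mu(u)\sum_{u'\in V}\mu(u')\,\mathbb E\Delta_{p_V}(u+u')\ge\sigma_0\mu(u)/400.$$
Since $H(p_V)\le S$, the total mass removed is at most $1/4$. For the final $V$, let $\mu'=\mu(\cdot\mid V)$ and $\mu''=2\mu-\mu'$.

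It remains to show that $\mu'$ is smooth. Fix $v=u+u'$ with $u,u'\in V$. Writing $v=(u+u'')+(u'-u'')$ with $u''\sim\mu'$ gives $\mathbb E\,d_{p_V}(v)^2\le0.04$. A batch of $\lceil2\sigma_0\rceil$ samples from $(\mu')^2$ can be coupled to contain the Poisson sample with probability $0.99$. So the product over one batch has $d(v)\le1/2$ with probability at least $3/4$.

Divide the $k$ samples into $t=\Theta(k/S)\ge\Lambda^3$ batches. W.v.h.p. at least half of them have $d(v)\le1/2$. By Lemma 2.1(3), the full product is then a mixture of measures with a factor $\beta_v^K$, where $K$ stochastically dominates $\mathrm{Bin}(\lceil t/2\rceil,1/2)$. For the binomial distribution, $d_{\beta_v^K}(v)^2\le2/(K+1)$. Convexity gives the bound $O(1/t)\le\sigma/k$. ∎

## 4 The Universal Sketch

In this section we prove the simulation theorem, using one lemma whose proof is deferred to Section 5.

**Theorem 4.1.** *There is a random matrix $\mathbf M$, with the size and sparsity stated in Theorem 1.3, for which the following holds. For every abelian group $G$ with $|G|\le2^S$ and every symmetric $\mu$ on $G$, there is a randomized decoder such that, for all $x\in\mathbb Z^N$ with $\|x\|_\infty\le N$,*
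$$d_{\mathrm{tv}}\Big(\mathrm{Dec}(\mathbf M,\mathbf Mx),\ \sum_jx_ju_j\Big)\le\delta.$$
*Here the $u_j\sim\mu$ are independent, and the first law includes the randomness of $\mathbf M$.*

### 4.1 Construction and Analysis Overview

Set
$$\eta=\delta\Lambda^{-60},\qquad L=\lceil\Lambda^3/\eta^2\rceil,\qquad B=\lceil S\Lambda^{60}/\eta^2\rceil,\qquad q=\eta^2/(B\Lambda^{60}).$$
If $1/q\ge N$, the identity matrix proves the theorem. So we assume $1/q<N$.

> **Figure 1: The sketch.**
>
> Give each coordinate an independent *label* $c\ge1$, with probability $2^{-c}$. Give it also an independent *depth*, which is at least $\ell$ with probability $2^{-\ell}$. For each label $c\le3\Lambda$, store the following.
>
> 1. For each level $\ell\in\{0,\dots,\Lambda\}$, store $\Lambda^3$ tables of $\lceil\Lambda^7/q\rceil$ rows. Each row includes each coordinate of label $c$ and depth at least $\ell$ independently with probability $q$, with a random sign.
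> 2. Store a *parity table*. It hashes each coordinate of label $c$ to one of $B$ buckets, with a random sign.

Iterating Lemma 3.1 writes $\mu$ as $\sum_{c\le3\Lambda}2^{-c}\mu_c$, with each $\mu_c$ smooth, plus a remainder of mass at most $N^{-3}$. Coordinates of label $c$ will receive columns from $\mu_c$.

Until Section 4.6 we fix one label, ignore all other coordinates, and assume that $\mu$ is smooth. We order the coordinates by their bucket in the parity table, and then by index.

Let $m(y)$ be the law of $yu$ for $u\sim\mu$. For a list $z$, let $P_z=\prod_jm(z_j)$. Our goal is to sample from $P_x$.

**Requests.** A *request* consists of a width $w\le N^{O(1)}$ and $K$ pairs $(y,V)$. Here $y$ is an integer and $V$ is one of the expressions $2U$, $2U'$, $U+U'$, $U-U'$.

After the request is announced, we draw $U=u_1+\dots+u_w$ and $U'=u'_1+\dots+u'_w$ using fresh independent samples from $\mu$. Each pair then specifies a *direction* $yV\in G$. The *cost* of the request for a list $z$ is $w\max_y\lambda_z(y)$.

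**Lemma 4.2 (Extraction).** *For every list $z$ and every $K\le N^{O(1)}$, there is an online randomized procedure that maintains a probability measure $R$, with $\mathbb ER=P_z$ initially. For each request it delivers a subset of the $K$ directions, and the following hold.*

1. *Conditioned on the past, the request and its samples, $\mathbb E\big[R_{\rm new}\prod_{g\text{ delivered}}\beta_g\big]=R_{\rm old}$.*
2. *Fix a sequence of $N^{O(1)}$ requests, each of cost at most $1/(SK\Lambda^{31})$, with total cost at most $1/(K\Lambda^{31})$. Then w.v.h.p. all directions are delivered.*

For such a sequence, let $\bar R$ be the expectation of the final $R$ given all the samples. It follows that
$$\mathbb E\,\Big\|P_z-\bar R\prod_g\beta_g\Big\|\quad\text{is negligible},\tag{2}$$
where the product is over all requested directions.

**Binomials and square roots.** Put $b_g=\beta_g^{\Lambda L}$. Let $\varphi$ be the Taylor polynomial of degree $\Lambda-1$ of $\sqrt t$ at $t=1$. Its coefficients in powers of $t-1$ have absolute value at most $1$. Define
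$$\rho(g)=\varphi(T_{2g}).$$
This signed measure imitates a shift by $g$ using only multiples of $2g$. It has total mass $1$ and norm at most $2^\Lambda$.

**Lemma 4.3.** *Let $X$ be a product of $i\le\Lambda$ factors, each equal to $T_g-1$ or $T_{-g}-1$. Then $|Xb_g|\le\eta^ib_g$ pointwise, up to a measure of negligible norm. In the same sense, $|(1-\rho(g))b_{2g}|\le2\eta\,b_{2g}$.*

*Proof.* Within $\eta L/10$ of the mean, consecutive probabilities of $\mathrm{Bin}(L,1/2)$ have ratio $1\pm\eta$. The remaining mass is $e^{-\Omega(\eta^2L)}$. So $|(T_{\pm g}-1)\beta_g^L|\le\eta\beta_g^L$ up to negligible norm. Apply this to a separate factor $\beta_g^L$ for each factor of $X$. The last claim follows by summing a geometric series. ∎

**Reducing a sequence.** The procedure $\textsf{Reduce}$ reads integers one at a time and inserts them into a multiset. Whenever a nonempty part of the multiset has a vanishing signed sum, that part is deleted. The current output is the sum of the multiset.

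The surviving elements have distinct subset sums, so there are $O(\Lambda)$ of them. Inserting $y$ changes the output by $y$ minus twice a sum of $O(\Lambda)$ inputs.

> **Figure 2: The decoder for one label.**
>
> For $\ell=0,\dots,\Lambda$, use Lemmas 4.4 and 4.5 to find the heavy set $I_\ell$. For each $j\in I_\ell$, obtain an estimate $\hat x_j=x_j+e_j$ and noise samples $e_{j,1},\dots,e_{j,\Lambda-1}$.
>
> Maintain a product $\mathcal O$ of probability measures, initially empty. For $\ell=\Lambda,\dots,0$, with $w=2^\ell$:
>
> 1. The factors of $\mathcal O$ that currently have *role* $\ell$ form $P_y$ for a list $y$. Replace them by the measure $R$ that Lemma 4.2 maintains for this list.
> 2. For each $j\in I_\ell$ in order, flip a fair coin.
>    - *Heads.* Multiply $\mathcal O$ by $m(\hat x_j)^w$. Give this factor a uniformly random role from $\{0,\dots,\Lambda-1,\text{spare}\}$.
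>    - *Tails.* Make a request of width $w$ containing each direction $2e_{j,i}U$ exactly $\Lambda L$ times. Put
>    $$b=\prod_ib_{2e_{j,i}U},\qquad D=\sum_{k=0}^{\Lambda-1}\prod_{i=1}^k\big(1-\rho(e_{j,i}U)\big).$$
>    Multiply $\mathcal O$ by $T_{\hat x_jU}\kappa$, where $\kappa$ is the normalized positive part of $(2D-1)b$.
> 3. If $\ell=0$, subtract the estimates $\hat x_j$ for $j\in I_0$ from the parity table. Apply $\textsf{Reduce}$ to its buckets, obtaining $\xi$, and multiply $\mathcal O$ by $m(\xi)$.
>
> Output a sample from $\mathcal O$.

The operator $D$ cancels the noise $e_j$ in expectation, up to parity. It is signed, but it becomes essentially positive when applied to the extracted binomials $b$. On heads we skip the correction, so that the resulting factor can supply noise to another level. On tails we compensate by doubling the correction. Factors with the spare role are never consumed.

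### 4.2 Finding the Heavy Coordinates

The coordinates *active* at level $\ell$ are those of depth at least $\ell$ outside $I_0\cup\dots\cup I_{\ell-1}$. The set $I_\ell$ consists of active coordinates. The entries of the other active coordinates form the *light list* $z^\ell$.

**Lemma 4.4.** *Using all but one of the tables at each level, w.v.h.p. the decoder finds sets $I_\ell$ of size $O(B\Lambda^2)$ such that every entry of $z^\ell$ has leverage at most $1/B$ in $z^\ell$. Moreover, all entries of $z^\Lambda$ are zero.*

*Proof.* Let $F$ be the set of coordinates removed so far, at all levels. Inductively, $q|F|\le1/2$. Let $z$ list the remaining active entries, and write $\psi=\psi_z$.

We first build a test for any $B'=O(B)$. It reports every entry of leverage at least $1/B'$, and only entries of leverage at least $c/B'$, for an absolute constant $c>0$.

Take a fresh table and keep the rows that avoid $F$. The value $Y$ of such a row satisfies
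$$\mathbb Ea_\theta(Y)=2-2\prod_i\big(1-qa_\theta(z_i)/2\big)=\Theta(\min\{1,q\psi(\theta)\}).$$
Also $a_\theta(Y)\le4$, and $a_\theta(Y)/\psi(\theta)$ has an exponential tail. By truncation and a Chernoff bound, w.v.h.p. the empirical mean $A(\theta)$ of $a_\theta(Y)$ is $\Theta(\min\{1,q\psi(\theta)\})$ for all $\theta$ in the net.

Let $A_j(\theta)$ be the median of $a_\theta(Y)$ over the kept rows that contain $j$. By Markov's inequality and a Chernoff bound, w.v.h.p.
$$\big|\sqrt{A_j(\theta)}-\sqrt{a_\theta(z_j)}\big|\le2\sqrt{q\psi(\theta)}.$$
Report $j$ if $A_j(\theta)>c'A(\theta)/(qB')$ for some $\theta$ in the net, where $c'$ is a small constant.

Since $qB'=o(1)$, Lemma 2.2 shows that every entry of leverage at least $1/B'$ is reported. Conversely, a report forces $A(\theta)=o(1)$. Then $A(\theta)=\Omega(q\psi(\theta))$, and so $a_\theta(z_j)=\Omega(\psi(\theta)/B')$ with $\psi(\theta)>0$.

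Now proceed in rounds, each with a fresh table. Stop if the test for $B$ reports nothing. Otherwise remove everything reported by the test for $2B/c$.

Apply Lemma 2.3 with the entries in order of removal, followed by the survivors. Each removed entry contributes $\Omega(1/B)$, which bounds $|I_\ell|$. If two consecutive rounds do not stop, then some leverage has doubled between them, so some $\psi(\theta)$ has halved. The entries removed in the first of these rounds then contribute $\Omega(1)$. Hence there are $O(\Lambda^2)$ rounds.

Finally, w.v.h.p. fewer than $B$ coordinates have depth at least $\Lambda$. A nonzero entry of $z^\Lambda$ would therefore have leverage above $1/B$. ∎

Call an integer *small* at level $\ell$ if its leverage in $z^\ell$ is at most $\Lambda^{20}/B$.

**Lemma 4.5.** *From the remaining table at level $\ell$, w.v.h.p. the decoder obtains $\hat x_j=x_j+e_j$ and $e_{j,1},\dots,e_{j,\Lambda-1}$ for all $j\in I_\ell$. Given the depths and heavy sets, all the $e_j$ and $e_{j,i}$ are independent and identically distributed. W.v.h.p. their leverages in $z^\ell$ are each $O(\Lambda^6/B)$ and sum to at most $\eta^2\Lambda^{-50}$.*

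*Proof.* Condition on the table's columns in $F=I_0\cup\dots\cup I_\ell$. W.v.h.p. each $j\in I_\ell$ has a row that meets $F$ only in $j$. After its sign is corrected, this row gives $\hat x_j$. Distinct rows that avoid $F$ give the $e_{j,i}$.

Every noise term is an independent signed sum of a rate-$q$ sample of $z^\ell$. By Lemma 2.3 and Chernoff bounds, the sampled entries have total leverage $O(\Lambda^3/B)$ in each row. Over all the $O(B\Lambda^3)$ rows used, their total leverage is $O(Bq\Lambda^5+\Lambda^3/B)$. Now apply (1). ∎

Put $\Psi_\ell=2^\ell\psi_{z^\ell}$. A list $y$, or the measure $P_y$, is *rich* at level $\ell$ if $\psi_y\ge\Psi_\ell/\Lambda^2$ at every frequency. For a rich list,
$$2^\ell\lambda_y(\cdot)\le\Lambda^2\lambda_{z^\ell}(\cdot).\tag{3}$$
By (3) and our choice of parameters, the cost bounds of Lemma 4.2 hold for a rich list in two cases:

- the decoder's whole sequence of requests at level $\ell$;
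- any single request of width at most $2^\ell$ that involves at most $\Lambda^2L$ small integers.

**Lemma 4.6.** *W.v.h.p., for every $\ell$, the factors created at levels above $\ell$ that have role $\ell$ form a rich measure at level $\ell$. So do those that have the spare role.*

*Proof.* Fix $\theta$ in the net. Let $E_k=2^k\sum_{j\in I_k}a_\theta(x_j)$.

The active entries at level $k+1$ are a random half of $z^k$, whose leverages are at most $1/B$. So w.v.h.p.
$$E_{k+1}+\Psi_{k+1}=\big(1\pm\tfrac1{10\Lambda}\big)\Psi_k.$$
Since $\Psi_\Lambda=0$, we get $\Psi_k\le2\Psi_\ell$ for $k\ge\ell$, and $\sum_{k>\ell}E_k\ge\Psi_\ell/2$.

Each individual term in this last sum is at most $4\Psi_\ell/B$, because its coordinate was light one level earlier. Each coordinate receives a given role independently with probability $1/(2\Lambda+2)$. Thus the terms with that role sum to $\Omega(\Psi_\ell/\Lambda)$ w.v.h.p.

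Finally, $a_\theta(\hat x_j)\ge a_\theta(x_j)/2-a_\theta(e_j)$. By Lemma 4.5, the weighted noise energies sum to $o(\Psi_\ell/\Lambda)$. Lemma 2.2 completes the proof. ∎

### 4.3 Tracking Parity

In the next three subsections we fix a level $\ell$, and write $w=2^\ell$ and $z=z^\ell$. Call a quantity *tiny* if it is $2^{-\omega(\Lambda)}$. Tiny quantities stay tiny when multiplied by $2^{O(\Lambda)}$. Negligible quantities stay negligible when multiplied by $2^{O(\Lambda^2)}$.

Every signed measure below has norm $2^{O(\Lambda^2)}$. We may therefore ignore events of negligible probability inside expectations.

The simulated sketch may record information such as the parity of $\sum_jx_j$, which subsampling would destroy. We track this information with the operator
$$Q(\xi)=\mathbb E_U\big[T_{-\xi U}\rho(\xi U)\big],\qquad U\sim\mu^w.$$
Note that $Q(0)=1$. A triple $(\xi,y,\xi')$ of small integers is a *step* if either of the following holds:

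- both numbers $(\xi'-\xi\pm y)/2$ are small integers;
- $w$ is even and $\xi=\xi'=0$.

This definition is symmetric in $\xi$ and $\xi'$.

**Lemma 4.7.** *Let $P$ be rich. For small $\xi$ we have $\|(Q(\xi)-m(\xi)^w)P\|=O(\eta)$. For every step $(\xi,y,\xi')$, the quantity*
$$\mathbb E_U\big\|\big(Q(\xi')T_{yU}-Q(\xi)\rho(yU)\big)P\big\|$$
*is tiny.*

*Proof.* By symmetry of $\mu$, we have $Q(\xi)-m(\xi)^w=\mathbb E_UT_{-\xi U}(\rho(\xi U)-1)$. Extract $b_{2\xi U}$ from $P$ by (2), and apply Lemma 4.3. This proves the first claim.

For a step of the first kind, write $\xi'=\xi+y+2y'$. Use the same variable $U'$ in the definitions of $Q(\xi)$ and $Q(\xi')$. Put
$$t_1=T_{2\xi U'},\qquad t_2=T_{2yU'},\qquad t_3=T_{2y'U'},\qquad t_4=T_{y(U-U')}.$$
For fixed $U$ and $U'$, the operator in the statement is a translate of
$$t_4\,\varphi(t_1t_2t_3^2)-t_3\,\varphi(t_1)\,\varphi(t_2t_4^2).$$
This expression would vanish near $(1,1,1,1)$ if $\varphi$ were the exact square root. So its expansion in the variables $t_i-1$ contains only monomials of degree between $\Lambda$ and $O(\Lambda)$. The absolute values of their coefficients sum to $2^{O(\Lambda)}$.

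Extract $b_g$ for all four directions by (2). Apply Lemma 4.3 to $\Lambda$ factors of each monomial, and bound each other factor by $2$. The resulting bound is $2^{O(\Lambda)}\eta^\Lambda$ plus a negligible term, which is tiny.

For a step of the second kind, the operator is $t-\varphi(t^2)$ with $t=T_{yU}$. This also vanishes to order $\Lambda$ at $t=1$. Since $w$ is even, $yU$ is a direction of a request of width $w/2$, and the same argument applies. ∎

### 4.4 Subsampling the Light Coordinates

For $\ell=0$, let $\xi^{\rm lt}$ be the output of $\textsf{Reduce}$ on $z$. For $\ell>0$, let $\xi^{\rm lt}=0$.

**Lemma 4.8.** *Writing $m_j=m(z_j)^w$, we have*
$$\Big\|\prod_jm_j-m(\xi^{\rm lt})^w\prod_j\frac{1+m_j^2}2\Big\|=O(\eta).$$

*Proof.* Zero entries can be omitted. Let $\lambda_j=\lambda_z(z_j)$ and $\tilde m_j=\mathbb E_U\rho(z_jU)$. We first show that, for every rich $P$,
$$\|(1-\tilde m_j)P\|^2=O(\eta^2\Lambda^{37}\lambda_j).\tag{4}$$

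Put $k=\lfloor1/(\lambda_jL\Lambda^{34})\rfloor\ge1$. By (2) and (3), we can extract $\prod_{i\le k}b_{2z_jU_i}$ from $P$, with independent $U_1,\dots,U_k$. By symmetry,
$$1-\tilde m_j=\mathbb E\,\frac1k\sum_iX_i,\qquad X_i=1-\frac{\rho(z_jU_i)+\rho(-z_jU_i)}2.$$
Because $(t-1)+(t^{-1}-1)=-(t-1)(t^{-1}-1)$, every term of $X_i$ has at least two difference factors. By Lemma 4.3, up to negligible norm, $X_ib_{2z_jU_i}$ has a density $f_i$ with respect to $b_{2z_jU_i}$. This density has mean zero and satisfies $|f_i|=O(\eta^2)$.

For independent $Y_i\sim b_{2z_jU_i}$, it follows that, up to a negligible term,
$$\Big\|\frac1k\sum_iX_i\prod_{i'}b_{2z_jU_{i'}}\Big\|\le\mathbb E\Big|\frac1k\sum_if_i(Y_i)\Big|=O(\eta^2/\sqrt k).$$
This proves (4).

Let $\xi_j$ be the output of $\textsf{Reduce}$ after $j$ entries if $\ell=0$, and let $\xi_j=0$ otherwise. Each triple $(\xi_{j-1},z_j,\xi_j)$ is a step. Define the hybrids
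$$\mathcal H_j=Q(\xi_j)\prod_{i\le j}\frac{1+m_i^2}2\prod_{i>j}m_i.$$

The factors with $i\ne j$ are common to $\mathcal H_{j-1}$ and $\mathcal H_j$. Expand their product as a mixture, by choosing $1$ or $m_i^2$ for each $i<j$, and split the indices at random into three parts. Since all leverages are at most $1/B$, w.v.h.p. this gives a product $P_1P_2P_3$ of three rich measures.

Apply Lemma 4.7 in both directions. Up to tiny errors after convolution with a rich measure,
$$Q(\xi_{j-1})m_j\approx Q(\xi_j)\tilde m_j,\qquad Q(\xi_j)m_j\approx Q(\xi_{j-1})\tilde m_j.$$
Hence $Q(\xi_j)m_j^2\approx Q(\xi_j)\tilde m_j^2$, and so
$$Q(\xi_j)\frac{1+m_j^2}2-Q(\xi_{j-1})m_j\approx\frac12Q(\xi_j)(1-\tilde m_j)^2.$$

Use (4) on $P_1$ and on $P_2$, and use $\|Q(\xi_j)P_3\|=O(1)$. This bounds $\|\mathcal H_j-\mathcal H_{j-1}\|$ by $O(\eta^2\Lambda^{37}\lambda_j)$ plus a tiny term. By Lemma 2.3, the sum over $j$ is $O(\eta)$. Finally, Lemma 4.7 replaces $Q(\xi^{\rm lt})$ by $m(\xi^{\rm lt})^w$ in the last hybrid. ∎

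### 4.5 Removing the Measurement Noise

Let $\mathcal O_\ell$ be the decoder's measure after level $\ell$, and put $\mathcal O_{\Lambda+1}=1$. Let $\mathcal G$ consist of the depths, the heavy sets, the matrix of the parity table, and all data and decoder choices at levels above $\ell$.

**Lemma 4.9.** *We have*
$$\mathbb E\,\Big\|\mathbb E[\mathcal O_\ell\mid\mathcal G]-m(\xi^{\rm lt})^w\,\mathcal O_{\ell+1}\prod_{j\in I_\ell}m(x_j)^w\Big\|=O(\eta).$$

*Proof.* Condition on $\mathcal G$, and number the heavy coordinates $1,\dots,k$ in order. Let $\mathcal V_j$ be the decoder's measure after the $j$-th of them, so that $\mathbb E\mathcal V_0=\mathcal O_{\ell+1}$. By Lemma 4.6, each $\mathcal V_j$ has the same rich factor $P$, made of spare factors.

If $\ell>0$, put $\xi_j=0$. If $\ell=0$, let $\xi_j$ be $\xi^{\rm lt}$ plus the output of $\textsf{Reduce}$ on $e_1,\dots,e_j$. In both cases $(\xi_{j-1},e_j,\xi_j)$ is a step w.v.h.p.

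*One heavy coordinate.* We claim that, up to tiny expected norm,
$$\mathbb E\big[Q(\xi_j)\mathcal V_j\mid\text{past}\big]\approx m(x_j)^w\,Q(\xi_{j-1})\mathcal V_{j-1}.\tag{5}$$

On either outcome of the coin, the expectation contains a factor $T_{x_jU}T_{e_jU}$ with a fresh $U$. All other factors of $\mathcal V_j$ are probability measures, and $P$ is among them. So Lemma 4.7 lets us replace $Q(\xi_j)T_{e_jU}$ by $Q(\xi_{j-1})\rho(e_jU)$.

On tails, Lemma 4.3 gives $|(D-1)b|\le4\eta b$ up to negligible norm. Since $(2D-1)b$ has mass $1$, it differs negligibly from $\kappa$. By Lemma 4.2, we may replace $\mathbb E[R_{\rm new}b]$ by $R_{\rm old}$, conditionally on $U$ and the noise samples, at negligible expected cost. Thus tails contributes the operator $2D-1$ where heads contributes $1$. Their average is $D$.

The left side of (5) has now become
$$Q(\xi_{j-1})\,\mathcal V_{j-1}\,\mathbb E\big[T_{x_jU}\,\rho(e_jU)D\big].$$
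Let $\bar\rho=\mathbb E[\rho(e_jU)\mid U]$. The noise samples are independent copies of $e_j$, so
$$\mathbb E[\rho(e_jU)D\mid U]=\bar\rho\sum_{i<\Lambda}(1-\bar\rho)^i=1-(1-\bar\rho)^\Lambda.$$
The last power is the expectation of a product of $\Lambda$ factors $1-\rho(eU)$, with independent noise values $e$. By (2) and Lemma 4.3, its convolution with $P$ has expected norm at most $(2\eta)^\Lambda$ plus a negligible term. This proves (5).

Summing these errors over $j$ gives
$$\mathbb E[Q(\xi_k)\mathcal V_k]\approx Q(\xi^{\rm lt})\,\mathcal O_{\ell+1}\prod_jm(x_j)^w.\tag{6}$$
For $\ell>0$ this is the lemma.

*The parity table.* Let $\ell=0$. After the subtraction in Step 3, the parity table is a sketch of a vector whose entries are the $z_i$ and the $-e_j$. Their leverages are each $O(\Lambda^6/B)$ and sum to $O(\Lambda^2)$. By a Chernoff bound and (1), w.v.h.p. every signed prefix sum within a bucket has leverage $O(\Lambda^{12}/B)$. Sums of $O(\Lambda)$ such numbers are small.

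Scan the coordinates in order, and track three integers:

- the output of $\textsf{Reduce}$ on the completed buckets, plus the signed prefix sum of the current bucket;
- the output of $\textsf{Reduce}$ on the light entries seen so far;
- the output of $\textsf{Reduce}$ on the values $e_j$ seen so far.

The first minus the other two starts at zero and ends at $\xi-\xi_k$. Each change in this difference is twice a small integer. Adding $\xi_k$ gives a chain of at most $N+B$ steps, each with middle entry $0$, from $\xi_k$ to $\xi$.

By Lemma 4.7 we can therefore replace $Q(\xi_k)$ in (6) by $Q(\xi)$, at tiny cost. The same lemma replaces $Q(\xi)$ by $m(\xi)$ and $Q(\xi^{\rm lt})$ by $m(\xi^{\rm lt})$, at cost $O(\eta)$. ∎

### 4.6 Proof of Our Main Theorem

*Proof of Theorem 4.1.* Fix a label. Let $\Pi_\ell$ be the product of $m(x_j)^{2^\ell}$ over the coordinates active at level $\ell$. Let $\mathcal F_\ell$ consist of the matrix of the parity table, the depths truncated at $\ell$, and $I_0,\dots,I_{\ell-1}$. Put
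$$\epsilon_\ell=\mathbb E\big\|\mathbb E[\mathcal O_\ell\mid\mathcal F_\ell]-\Pi_\ell\big\|.$$

Given the light list $z^\ell$, the expectation of $\Pi_{\ell+1}$ is the product $\prod_j(1+m_j^2)/2$ of Lemma 4.8. Convolution with a probability measure does not increase norms. Lemmas 4.8 and 4.9 therefore give $\epsilon_\ell\le\epsilon_{\ell+1}+O(\eta)$. By Lemma 4.4, $\epsilon_{\Lambda+1}$ is negligible. Hence $\epsilon_0=O(\Lambda\eta)$.

Run the decoder independently for every label $c$, using $\mu_c$, and add the outputs. The probability that some label exceeds $3\Lambda$ is at most $N^{-2}$. The total error is $O(\Lambda^2\eta)+N^{-2}\le\delta$.

The matrix has $\tilde O(1/q)=\tilde O(S/\delta^4)$ rows. Each of its $\tilde O(1)$ tables contributes $\tilde O(1)$ nonzero entries to a column in expectation. ∎

*Proof of Theorem 1.3.* Draw $(G,\mathbf A,f)$ from the given sketch. Let $\mu$ be the law of a uniformly random column of $\mathbf A$ with a random sign. Then $\sum_jx_ju_j$ has the law of $\mathbf Ax'$, where $x'$ places the nonzero entries of $x$ at independent uniform positions with random signs.

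With probability at least $1-n^2/(2N)$ these positions are distinct, and then $x'$ has the profile of $x$. Apply $f$ to the sample provided by Theorem 4.1. ∎

Corollary 1.4 follows by taking $\delta=1/20$, storing $O(\log k)$ independent copies of the sketch, and returning the median estimate for each statistic.

## 5 Extracting Binomial Noise

It remains to prove Lemma 4.2.

### 5.1 Preparing the List

First split $z$ at random into $K$ lists. By Lemmas 2.4 and 2.2 and a Chernoff bound, w.v.h.p. every requested $y$ has leverage $O(K\lambda_z(y))$ in each list. Run one procedure per list, with independent coins, and send the $i$-th direction of each request to the $i$-th procedure. The identities in Lemma 4.2(1) then multiply.

So it suffices to treat $K=1$, with individual costs at most $1/(S\Lambda^{30})$ and total cost at most $\Lambda^{-30}$. Requests with $y=0$ are delivered at once.

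Put $B_0=S\Lambda^{27}$. Set aside the zero entries. Then repeatedly set aside any entry whose leverage in the remaining list exceeds $1/B_0$. The factors of these entries stay in $R$ unchanged.

By Lemma 2.3, only $O(B_0\Lambda^2)$ nonzero entries are set aside. By Lemma 2.4, this raises the cost of each request by a factor of at most $10$. From now on, $z$ denotes the remaining list, and $\lambda_j=\lambda_z(z_j)\le1/B_0$.

**Templates.** We need a known measure that is smooth in the directions $z_jv$. We build it by importance sampling, as in code sparsification [KPS24].

Put $\pi_j=\Lambda^2\lambda_j$. Sampling each index with probability $\pi_j$, and using Lemmas 2.2 and 2.3, shows that there is a set $J_0$ with
$$|J_0|=O(\Lambda^4),\qquad\psi_z(\theta)=O(1)\sum_{j\in J_0}a_\theta(z_j)/\pi_j\quad\text{for all }\theta.$$

A *template* consists of $k_j=\lceil1/(\Lambda^{14}\pi_j)\rceil$ artificial requests $(z_j,U+U')$ of width one, for each $j\in J_0$. We have $k_j\ge\sigma$, and the total cost of a template is $O(\Lambda^{-12})$.

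Let $W$ be the product of $\beta_g$ over the directions of a template. Fix $v$ in the support of $\mu^2$. Smoothness of $\mu$, followed by multiplication by $z_j$, gives $d_W(z_jv)^2\le\sigma/k_j$ w.v.h.p. for each $j\in J_0$. By transfer, w.v.h.p.
$$\sum_jd_W(z_jv)^2=O(S\Lambda^{21}),\tag{7}$$
where the sum is over the whole list.

Let $r=\Lambda^3$. Before any real request, the procedure processes $r$ independent templates, numbered $1,\dots,r$.

**Groups.** Give each entry an independent uniform position in $[0,1]$. Consider a real or artificial request with integer $y$ and width $w$. For each $s\le r$, assign to it the next unused interval of length $\Lambda^5w\lambda_z(y)$. The entries in that interval form its $s$-th *group* $J$.

Under the cost bounds, the total length used is $r\Lambda^5\cdot O(\Lambda^{-30}+r\Lambda^{-12})<1$. W.v.h.p. all groups satisfy, for all $\theta$,
$$\Lambda^4w\,a_\theta(y)\ \le\ \sum_{j\in J}a_\theta(z_j)\ \le\ O\!\Big(\frac{\psi_z(\theta)}{S\Lambda^{22}}\Big).\tag{8}$$
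The lower bound is a Chernoff bound for the truncated sum in Lemma 2.4. The upper bound is a Chernoff bound using $\lambda_j\le1/B_0$ and the fact that each interval has length at most $\Lambda^5/B_0$. We condition on (8).

### 5.2 The Procedure

For independent $u,u'\sim\mu$ we have
$$m(z_j)=\mathbb E\,T_{z_ju'}\beta_{z_j(u-u')}.$$
To *expose* entry $j$ is to draw $u,u'$ and replace $m(z_j)$ by this product. Then $v_j=u-u'$ has law $\mu^2$.

The procedure keeps $r$ probability measures $p_1,\dots,p_r$, called *reservoirs*, each initially equal to $1$. The measure $R$ is the product of the reservoirs and all factors not placed in them.

An *attempt* at reservoir $p$ in direction $g$ uses Lemma 2.1(3). With probability $1-\gamma(p,g)$ it succeeds: it releases $\beta_g$ and replaces $p$ by $p'$. Otherwise it fails and replaces $p$ by $p''$.

For a request, let $\omega=(u_i,u_i')_{i\le w}$ be its samples and $g(\omega)$ its direction. Let $v(\omega)$ be a uniformly random one of the $2w$ elements $u_i\pm u'_i$. It has law $\mu^2$.

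> **Figure 3: Serving one request.**
>
> A real request may use all reservoirs. A request in template $t$ may use reservoirs $1,\dots,t-1$.
>
> 1. Before looking at the samples, do the following for each usable reservoir $s$, in increasing order. Define the functions
> $$f_s(\omega)=\prod_{s'<s}\gamma\big(p_{s'},g(\omega)\big),\qquad\bar f_s(v)=\mathbb E\big[f_s(\omega)\mid v(\omega)=v\big].$$
> Expose each entry $j$ in the request's $s$-th group. With probability $\bar f_s(v_j)$, *feed* its factor $\beta_{z_jv_j}$ into $p_s$ by convolution.
> 2. Reveal the direction $g$. Make attempts at the usable reservoirs in order until one succeeds.
> 3. On success, deliver $g$ if the request is real. If it belongs to template $t$, convolve $p_t$ with the released factor $\beta_g$.

Here $f_s(\omega)$ is exactly the probability that the request reaches reservoir $s$. Exposures and attempts preserve, in expectation, the product of $R$ and the delivered factors. Feeding only regroups factors. This proves Lemma 4.2(1), and also $\mathbb ER=P_z$ after the templates have been processed.

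### 5.3 Bounding the Number of Failures

Let $F_0=N^{O(1)}$ be the total number of real and artificial requests. For $s\ge1$, define:

- $F_s$, the expected number of failed attempts at reservoir $s$;
- $N_s$, the expected number of attempts at reservoir $s$;
- $A_s$, the expected number of requests in template $s$ that never succeed;
- $\Gamma_s$, the expected total entropy that reservoir $s$ gains from feeding.

A request that fails at reservoir $s-1$ either reaches reservoir $s$ or belongs to template $s$. Hence $N_s+A_s=F_{s-1}$.

**Lemma 5.1.** *Up to a negligible term, $\Gamma_s\le3F_{s-1}$.*

*Proof.* Let $p^{\rm in}$ be reservoir $s$ just after template $s$ is processed. No feeding or attempt has occurred there yet. Let $p^{\rm out}$ be its final value, and let $\Phi$ be the product of the factors fed into it. By Lemma 2.1(3),
$$\mathbb EH(p^{\rm out})-\mathbb EH(p^{\rm in})\ge\Gamma_s-2N_s.\tag{9}$$

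For an upper bound, condition on all samples, on the entire history of reservoirs $1,\dots,s-1$, and on the feeding decisions for reservoir $s$. None of these depends on the outcomes of attempts at reservoir $s$. So $p^{\rm in}\Phi$ is the conditional expectation of $p^{\rm out}$ convolved with the released factors. Concavity of entropy gives $\mathbb EH(p^{\rm out})\le\mathbb EH(p^{\rm in}\Phi)$.

Let $W_s$ be the product of $\beta_g$ over *all* directions of template $s$. It is obtained from $p^{\rm in}$ by adding one fair coin for each unsuccessful request. By Lemma 2.1(2),
$$\mathbb EH(p^{\rm in}\Phi)\le\mathbb EH(W_s\Phi)\le\mathbb EH(p^{\rm in})+A_s+\mathbb E\sum_{j\text{ fed}}d_{W_s}(z_jv_j)^2.$$

A request with group $J$ contributes
$$\mathbb E\Big[\bar f_s(v)\sum_{j\in J}d_{W_s}(z_jv)^2\Big]$$
to the last expectation, where $v\sim\mu^2$ is fresh. By (7), the upper bound in (8), and transfer, the inner sum is at most $1$ w.v.h.p. Also, $\mathbb E\bar f_s(v)$ is the probability that this request reaches reservoir $s$.

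Thus the left side of (9) is at most $A_s+N_s$ plus a negligible term. It follows that $\Gamma_s\le A_s+3N_s\le3F_{s-1}$, up to a negligible term. ∎

**Lemma 5.2.** *Up to a negligible term, $F_s\le N_s/4+\Gamma_s/12$.*

*Proof.* Fix one request that may use reservoir $s$, with integer $y$, width $w$ and group $J$. Let $p$ be the reservoir after this request has fed it.

Feeding only decreases $d_p$. So, by Lemma 2.1(2), the lower bound in (8), and transfer, the expected entropy gain is at least
$$\frac12\,\mathbb E\Big[\bar f_s(v)\sum_{j\in J}d_p(z_jv)^2\Big]\ \ge\ \frac{\Lambda^4w}2\,\mathbb E\big[\bar f_s(v)\,d_p(yv)^2\big],\tag{10}$$
where $v\sim\mu^2$ is fresh.

Each allowed expression $V$ is one of the two sums $\sum_i(u_i+u_i')$ and $\sum_i(u_i-u'_i)$, or their sum or difference. Each of these two sums has independent symmetric terms. For a fixed character $\chi$, Hoeffding's inequality for the angles shows that, w.v.h.p. over $\omega$,
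$$|\chi(g(\omega))-1|^2\le O(\Lambda^3)\sum_{i\le w}\sum_\pm\big|\chi\big(y(u_i\pm u_i')\big)-1\big|^2.$$

The reservoir $p$ is independent of $\omega$. Multiply by $f_s(\omega)\in[0,1]$, and average over $\omega$ and over the character distribution of Lemma 2.1(1). Up to a negligible term,
$$\mathbb E\big[f_s(\omega)\,d_p(g(\omega))^2\big]\le O(\Lambda^3w)\,\mathbb E\big[\bar f_s(v)\,d_p(yv)^2\big].$$
By (10), the right side is at most one twelfth of the expected gain.

An attempt fails with probability at most $d_p(g)\le1/4+d_p(g)^2$. Summing over requests proves the lemma. ∎

*Proof of Lemma 4.2(2).* Lemmas 5.1 and 5.2 give $F_s\le F_{s-1}/2$ up to a negligible term. Since $F_0=N^{O(1)}$ and $r=\Lambda^3$, the quantity $F_r$ is negligible. It is the expected number of real requests that are not delivered. ∎

## References

- [AHLW16] Y. Ai, W. Hu, Y. Li, D. P. Woodruff. New characterizations in turnstile streams with applications. CCC 2016.
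- [AMS99] N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 1999.
- [BBC+17] J. Błasiok, V. Braverman, S. R. Chestnut, R. Krauthgamer, L. F. Yang. Streaming symmetric norms via measure concentration. STOC 2017. arXiv:1511.01111.
- [BC15] V. Braverman, S. R. Chestnut. Universal sketches for the frequency negative moments and other decreasing streaming sums. APPROX/RANDOM 2015. arXiv:1408.5096.
- [BCWY16] V. Braverman, S. R. Chestnut, D. P. Woodruff, L. F. Yang. Streaming space complexity of nearly all functions of one variable on frequency vectors. PODS 2016. arXiv:1601.07473.
- [BO10] V. Braverman, R. Ostrovsky. Zero-one frequency laws. STOC 2010.
- [BO13] V. Braverman, R. Ostrovsky. Generalizing the layering method of Indyk and Woodruff: recursive sketches for frequency-based vectors on streams. APPROX/RANDOM 2013.
- [CMP20] M. B. Cohen, C. Musco, J. Pachocki. Online row sampling. *Theory of Computing*, 2020.
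- [CNS+26] E. Cohen, J. Nelson, T. Sarlós, M. Singhal, U. Stemmer. One attack to rule them all: tight quadratic bounds for adaptive queries on cardinality sketches. SODA 2026; revised version, arXiv:2411.06370.
- [GLW+24] E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu, S. Zhou. A strong separation for adversarially robust $\ell_0$ estimation for linear sketches. FOCS 2024. arXiv:2409.16153.
- [GLW+26] E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu, S. Zhou. Adversarial robustness for small frequency moments and a weak equivalence theorem for turnstile streams. arXiv:2607.06312.
- [IW05] P. Indyk, D. P. Woodruff. Optimal approximations of the frequency moments of data streams. STOC 2005.
- [KPS24] S. Khanna, A. Putterman, M. Sudan. Code sparsification and its applications. SODA 2024.
- [KV83] V. A. Kaimanovich, A. M. Vershik. Random walks on discrete groups: boundary and entropy. *Ann. Probab.*, 1983.
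- [LNW14] Y. Li, H. L. Nguyen, D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. STOC 2014.
- [Min73] J. Mineka. A criterion for tail events for sums of independent random variables. *Z. Wahrsch. Verw. Gebiete*, 1973.
- [PW24] S. Pettie, D. Wang. A unified construction of streaming sketches via the Lévy–Khintchine representation theorem. arXiv:2410.17426.
- [Wan24] D. Wang. Harmonic decomposition in data sketches. arXiv:2403.15366.
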